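# Performance Limits of Coarse-Grained Advisory Autonomy in the Intelligent Driver Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Driving advisories held fixed for $\delta$ seconds can raise the average speed on a congested ring road, and temporal transfer learning assumes that the best attainable performance does not depend on $\delta$. This paper studies that performance when the other drivers follow the deterministic, continuous-time Intelligent Driver Model with exponent 4, maximum acceleration $a$ and comfortable deceleration $b$. For $a\le b$, we prove that a driver who never stands closer than the minimum spacing has a long-run mean gap at least the equilibrium gap of its mean speed, whatever its leader does. Hence, if the other drivers keep their minimum spacing and a fixed mean gap is reserved for the guided vehicles, a constant speed is optimal among all controls. When that speed can be advised, the long-run optimum is the same for every $\delta$ and equals that of automated vehicles. The condition $a\le b$ is sharp. For every $a>b$ and sufficiently large desired speed, a sawtooth motion compresses the mean gap by a factor approaching $2\sqrt{ab}/(a+b)$. There is also a two-vehicle ring whose optimum under speed guidance depends on $\delta$. For the 22-vehicle benchmark of Cho *et al.*, with 5 m vehicles and gaps of at least 2 m, the model's long-run optimum is 4.57 m/s, against a reported 4.41 m/s.

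## I. Introduction

Advisory autonomy tries to obtain the traffic benefits of automated vehicles (AVs) by giving instructions to a few human drivers. Each instruction stays in force for a hold duration $\delta$. Cho, Li, Kim and Wu [1] learn such advisories for a range of hold durations by training on a few and transferring to the rest. Their analysis starts from the assumption that the optimal performance $J^*(\delta)$ is constant in $\delta$. They support this with ring-road simulations, in which the other drivers follow the Intelligent Driver Model (IDM) [2].

This leaves two questions. How much could any advisory improve on the learned ones? And is $J^*(\delta)$ really constant? Comparing equilibria does not answer them. The IDM is nonlinear, and a guided vehicle could use oscillations to make its followers drive closer together on average. Short holds would then be worth more than long ones.

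We show that whether this can happen is governed by the ratio of two IDM parameters, the maximum acceleration $a$ and the comfortable deceleration $b$. The contributions are threefold:

- **A lower bound on the mean gap.** For $a\le b$, the equilibrium gap bounds the mean gap behind any leader, provided that the follower never stands closer than its minimum spacing (Theorem 1). This solves the long-run optimal control problem on the ring, under the spacing constraints of Definition 2. With unrestricted advice values, it proves that $J^*(\delta)$ is constant (Theorem 2).
- **Matching examples.** For every $a>b$, the bound fails once the desired speed is large. We find the best possible compression of the linear spacing rule (Theorem 3) and a ring on which $J^*(\delta)$ is not constant under speed guidance (Theorem 4).
- **A ceiling for the benchmark.** For the ring of [1], with 5 m vehicles and all gaps at least 2 m, no long-run speed in the model exceeds the reported value by more than 3.7%. A weaker ceiling holds for all collision-free runs from a moderately spaced initial state (Theorem 5).

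## II. Related Work

### A. Performance Bounds for Mixed Autonomy Traffic

One controlled vehicle can dissipate stop-and-go waves on a ring [3]. Wu *et al.* [4] use uniform IDM flow as the reference for learned controllers. They caution that it only approximates the true bound in mixed autonomy, and describe the optimal control problem as open. Zheng, Wang and Li [5] show that an AV can exceed the uniform-flow speed by shortening its own gap, and they bound the reachable *equilibrium* speeds. Our optimal speed is an equilibrium speed of their kind. What is new is the comparison with all time-dependent motions of the nonlinear model, and the threshold at which that comparison fails.

### B. Advisory Autonomy

Sridhar and Wu [6] introduced piecewise constant advisories for congestion mitigation. Li, Dong and Wu [7] give sufficient conditions on the hold duration for stability in the optimal velocity model. These conditions do not bound the average speed of arbitrary policies. We are not aware of an earlier proof or refutation of the constancy assumption of [1] for IDM traffic.

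### C. Oscillations and Average Flow

The closest predecessor of Theorem 1 is due to Seibold, Flynn, Kasimov and Rosales [8]. In two macroscopic models, they prove that traveling waves called jamitons never carry more flow than uniform traffic of the same mean density. Theorem 1 concerns a microscopic model and allows arbitrary forcing. For an optimal velocity law $\dot v=\alpha(V(s)-v)+\beta\dot s$ with concave $V$, the analogous bound follows by averaging and Jensen's inequality. That argument is unavailable for the IDM, whose braking term couples speed, gap and relative speed.

We use a storage function in the sense of Willems [9], the standard certificate of optimal steady-state operation [10]. It is a function of $v/s^k$, the quantity conserved by the law $\dot v=kv\dot s/s$ of Gazis, Herman and Rothery [11]. Appendix D uses a standard energy argument; see [12] for related arguments in another car-following model.

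## III. Coarse-Grained Control

### A. Default-Driven Vehicles

Let $s$ be the bumper-to-bumper gap ahead of a vehicle and $v$ its speed. Fix positive parameters $a,b,s_0,T,v_0$ and put

$$
h(v)=s_0+Tv,\qquad g(v)=1-(v/v_0)^4,\qquad c=\frac1{2\sqrt{ab}} .
$$

The IDM acceleration is

$$
f(s,\dot s,v)=a\left[g(v)-\left(\frac{s^*}{s}\right)^2\right],\qquad s^*=s_0+\max(0,\;vT-cv\dot s). \tag{1}
$$

A default-driven vehicle obeys $\dot v=f$ when $v>0$ and $\dot v=\max(f,0)$ when $v=0$. The second rule prevents reversing, which the unmodified equation permits [13].

The equilibrium gap at speed $u\in[0,v_0)$ is

$$
S(u)=h(u)/\sqrt{g(u)} .
$$

This function is increasing and strictly convex. Its inverse $V$ is increasing and concave on $[s_0,\infty)$. For $0<u<v_0$, let $\ell_u$ be the tangent line to $S$ at $u$. Strict convexity gives $\ell_u(0)<s_0$.

### B. Guidance Type

The ring carries $M\ge1$ default-driven vehicles and at least one guided vehicle. The gaps sum to a constant $\Lambda$, and all speeds lie in $[0,v_0]$.

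**Speed guidance.** Each guided vehicle has constant speed on every interval $[m\delta,(m+1)\delta)$.

**Acceleration guidance.** Each guided vehicle has constant acceleration on every such interval.

**Automated control.** The guided speeds are arbitrary measurable functions.

Advice may take any real value consistent with the speed range. Upper bounds for automated control also cover finite action sets, partial observation and imperfect compliance by the guided drivers.

**TABLE I. Notation**

| Symbol | Description |
|---|---|
| $a,\ b$ | Maximum acceleration, comfortable deceleration |
| $s_0,\ T,\ v_0$ | Minimum spacing, time headway, desired speed |
| $S,\ V,\ \ell_u$ | Equilibrium gap, its inverse, its tangent at $u$ |
| $M,\ \Lambda$ | Number of default-driven vehicles, total gap |
| $R$ | Mean total gap reserved for the guided vehicles |
| $\delta,\ H$ | Hold duration, time horizon |
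| $\bar x_H,\ \bar x$ | Average of $x$ over $[0,H]$, or over one period |

## IV. Performance Limits

### A. Problem Definitions

**Definition 1 (Follower trajectory).** A *follower trajectory* is a locally absolutely continuous pair $(s,v)$ with $s>0$ and $v\ge0$, such that almost everywhere

$$
v+\dot s\ge0,\qquad\text{and}\qquad \dot v\le f(s,\dot s,v)\ \text{ whenever } v>0 .
$$

It is *exact* if it obeys the dynamics of Section III-A.

The leader's speed $v+\dot s$ is otherwise arbitrary. The inequality allows extra braking, for example to respect a speed limit.

**Definition 2 (Optimal performance).** Fix a reserve $R\in(0,\Lambda-Ms_0)$, and let $G(t)$ be the total gap ahead of the guided vehicles. A run on the ring is *admissible* if

1. all gaps remain positive;
2. default-driven vehicles keep gaps of at least $s_0$;
3. $\liminf_{H\to\infty}\bar G_H\ge R$.

Let $J_H$ be the speed averaged over all vehicles and over $[0,H]$, and let $J=\limsup_{H\to\infty}J_H$. Then $J^*(\delta)$ is the supremum of $J$ over admissible runs with hold duration $\delta$, from any initial state. The corresponding supremum under automated control is $J^*_{\rm AV}$.

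In a *steady flow*, all vehicles have the same constant speed. The fastest admissible steady flow has speed

$$
u^*=V\!\left(\frac{\Lambda-R}{M}\right). \tag{2}
$$

### B. Modeling Assumption

Our bounds need only the following weaker form of condition 2.

**Assumption A (Minimum spacing at rest).** A default-driven vehicle has $s\ge s_0$ whenever $v=0$.

Some such condition is necessary. Release a follower from rest at a gap slightly above $s_0$, behind a parked leader. To first order, $y=s-s_0$ satisfies

$$
\ddot y+(2aT/s_0)\dot y+(2a/s_0)y=0 .
$$

If $aT^2<2s_0$, this equation is underdamped. The follower then stops at a gap below $s_0=S(0)$ and stays there. The next theorem accounts for this effect explicitly.

### C. Lower Bound on the Mean Gap

**Theorem 1 (Gap inequality).** *Let $a\le b$ and $0<u<v_0$. There is a $C^1$ function $W(s,v)\ge0$, with $W(s,0)=0$, such that every follower trajectory satisfies*

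$$
\int_0^H\big(s-\ell_u(v)\big)\,dt\;\ge\;\Big[W(s,v)\Big]_{t=0}^{t=H}-\int_0^H\mathbf 1_{\{v=0\}}\big(\ell_u(0)-s\big)_+\,dt \tag{3}
$$

*for all $H>0$. In particular, under Assumption A:*

1. *If $\bar v_H\to u$, then $\liminf_{H\to\infty}\bar s_H\ge S(u)$.*
2. *A nonconstant periodic trajectory with $0<\bar v<v_0$ has $\bar s>S(\bar v)$.*

The function $W$ is explicit. Put $\rho=\sqrt{g(u)}$ and $k=\rho\sqrt{a/b}$, and let $w\ge0$ solve $w\,(h(w)/\rho)^{-k}=v\,s^{-k}$. Then

$$
W(s,v)=\frac{s_0w+\frac12(1-k)Tw^2}{2a\rho^3}. \tag{4}
$$

Appendix A contains the proof. The theorem covers congested and free-flowing speeds, and it assumes no stability and no bound on the size of the oscillations. Summing part 2 around an unguided ring also shows that, for $a\le b$, every periodic stop-and-go wave satisfying Assumption A is strictly slower than uniform flow.

### D. Optimal Strategy for Every Hold Duration

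**Theorem 2 (Constant optimal performance).** *Let $a\le b$. For both guidance types and every $\delta>0$,*

$$
J^*(\delta)=J^*_{\rm AV}=u^* .
$$

*More precisely, every collision-free run satisfying Assumption A obeys*

$$
J_H\le u^*+\frac{R-\bar G_H}{M\,S'(u^*)}+\frac1H\left(\Lambda+\frac{\sum_iW(s_i(0),v_i(0))}{M\,S'(u^*)}\right), \tag{5}
$$

*where the sum is over default-driven vehicles and $W$ is taken at $u=u^*$. With one guided vehicle, an admissible run with $J=u^*$ exists from any steady flow of speed in $(0,u^*]$.*

The proof is in Appendix B. Within this model, Theorem 2 establishes the constancy assumed in [1]. It also locates the source of any gain over uniform flow. Under Assumption A, a run can beat the uniform-flow speed only if the guided vehicles take less than their equal share of the total gap.

### E. Sharpness of the Threshold

When $a>b$, a follower accelerating at the constant rate $a-b$ can sustain a time headway shorter than $T$. Alternating long accelerations with brief decelerations turns this into a permanent saving. Put

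$$
\theta=\frac{2\sqrt{ab}}{a+b}<1 .
$$

**Theorem 3 (Optimal compression).** *Let $a>b$, and fix $s_0,T>0$.*

1. *For every $v_0$, every follower trajectory satisfying Assumption A has*
$$\liminf_{H\to\infty}\big(\bar s_H-\theta\,h(\bar v_H)\big)\ge0 .$$
2. *For every $\theta'>\theta$ and all sufficiently large $v_0$, there is an exact periodic follower trajectory with $s>s_0$, with follower and leader speeds in $(0,v_0)$, and with*
$$\bar s<\theta'\,T\bar v .$$

Thus $\theta$ is the best constant in part 1 that is valid for all $v_0$. Since $T\bar v<S(\bar v)$, the conclusion of Theorem 1 fails for every $a>b$. The saving can be realized with short holds, but it vanishes with long ones.

**Theorem 4 (Dependence on the hold duration).** *Let $a>b$, and fix $s_0,T>0$. There are $v_0$, $\Lambda$ and $R$ such that, on the ring with one guided and one default-driven vehicle under speed guidance,*

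$$
\liminf_{\delta\to0}J^*(\delta)\;>\;u^*\;=\;\lim_{\delta\to\infty}J^*(\delta).
$$

Appendices C and D contain the proofs. These examples use large speeds, hard braking and a large reserve. They show that $a\le b$ is exactly the condition under which Theorems 1 and 2 hold for all values of the other parameters. We do not claim a gain at realistic parameters.

## V. Single-Lane Ring Benchmark

The ring in [1] has circumference 250 m and 22 vehicles, one of them guided. In SI units its parameters are $a=1$, $b=1.5$, $s_0=2$ and $T=1$. Vehicle length is not listed, so we take the SUMO default of 5 m. This gives $\Lambda=140$ and $M=21$.

The listed desired speed is 30 m/s, while the ring has a speed limit of 10 m/s. We treat both as possible values of $v_0$.

**Theorem 5 (Benchmark ceilings).** *For these parameters, the long-run speed under automated control has the limits shown in Table II. The first two rows are exact suprema, rounded to three decimals, and are the same for every hold duration.*

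**TABLE II. Largest Long-Run Average Speed (m/s)**

| Restriction on the run | $v_0=30$ | $v_0=10$ |
|---|---|---|
| All gaps at least 2 m | 4.570 | 4.442 |
| Default-driven gaps at least 2 m; guided gap positive | 4.665 | 4.525 |
| No collisions; default-driven vehicles start with $s\ge0.7\,h(v)$ | $<4.95$ | $<4.53$ |

The proof is in Appendix E. The last row does not use Assumption A.

The best ring result in the comparison table of [1] is 4.41 m/s. For $v_0=30$, the three rows exceed it by at most 3.7%, 5.8% and 12.3%. For $v_0=10$, they exceed it by at most 0.8%, 2.7% and 2.8%. The reported value comes from a discrete-time simulation with a finite horizon, so this comparison is indicative. Inequality (5) gives the finite-horizon correction within our model.

## VI. Conclusion

For IDM traffic with $a\le b$, under the stated spacing constraints, no motion of the guided vehicles beats a constant speed in the long run. Advisories of any hold duration can then match automated control. For every $a>b$, there are rings on which oscillation helps and the hold duration matters. Noise, reaction delays, other IDM exponents and merging traffic are not treated here. The exact optimum also remains open when vehicles may stand closer than their minimum spacing.

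## Appendix A: Proof for Theorem 1

We first prove a scalar inequality and then construct the storage function.

**Lemma 6.** *For all real $x$, both*

$$
P_1(x)=\tfrac34e^{x/3}+\tfrac14e^{-x}-1\qquad\text{and}\qquad P_2(x)=e^x+\tfrac14e^{-x}-\tfrac54e^{3x/5}
$$

*are at most $\tfrac12x\sinh x$.*

*Proof.* Write $2P_i=\sum_{j\ge2}\gamma_jx^j/j!$. The coefficients are, respectively,

$$
\gamma_j=\tfrac32\,3^{-j}+\tfrac12(-1)^j\qquad\text{and}\qquad\gamma_j=2+\tfrac12(-1)^j-\tfrac52\left(\tfrac35\right)^j .
$$

In both cases $|\gamma_2|\le1.6$, $|\gamma_3|\le0.96$ and $|\gamma_4|\le2.2$. For $j\ge5$, we have $|\gamma_j|\le1.5$ if $j$ is odd and $|\gamma_j|\le2.5$ if $j$ is even.

Put $t_j=|x|^j/j!$. Since $x\sinh x=\sum_{j\text{ even}}jt_j$,

$$
x\sinh x-2P_i\ge\big(0.4t_2-0.96t_3+0.8t_4\big)+\Big(t_4+2\sum_{j\ge6\text{ even}}t_j-1.5\sum_{j\ge5\text{ odd}}t_j\Big).
$$

The first group equals $x^2(0.2-0.16|x|+x^2/30)$. It is nonnegative because $0.16^2<0.8/30$. The second group is nonnegative because, for odd $j\ge5$,

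$$
t_{j-1}+t_{j+1}\ge2\sqrt{j/(j+1)}\;t_j\ge1.5\,t_j . \qquad\square
$$

**Lemma 7.** *Let $0<k<1$, $n=1/k$, $0\le\eta\le2(n^2-1)$ and $u,\beta>0$. Let $\varphi(v)=m_0+m_1v$ with $m_0,m_1>0$. For $s>0$ and $v\ge0$, define $w\ge0$ and $U$ by*

$$
\frac{w}{\varphi(w)^k}=\frac v{s^k},\qquad U(s,v)=m_0w+\tfrac12(1-k)m_1w^2 .
$$

*Then $U$ is $C^1$, nonnegative, and zero at $v=0$. At any time when $v>0$ and*

$$
\dot v-\frac{kv\dot s}{s}\le\beta\left[1-\frac{\varphi(v)}s-\frac\eta4\Big((v/u)^4-1\Big)\right], \tag{6}
$$

*we have*

$$
\dot U/\beta\le s-\varphi(v)-\eta\,\varphi(u)\,(v/u-1). \tag{7}
$$

*If $\eta>0$, then (7) is strict unless $(s,v)=(\varphi(u),u)$.*

*Proof.* The map $w\mapsto w/\varphi(w)^k$ has positive derivative and maps $[0,\infty)$ onto itself. This gives the stated properties of $U$.

Suppose $v>0$. Differentiating $\log w-k\log\varphi(w)=\log v-k\log s$ gives

$$
\dot U=\frac{w\varphi(w)}{v}\left(\dot v-\frac{kv\dot s}s\right).
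$$

Put $X=v/w=e^x$, $\xi=v/u$ and $\omega=\varphi(u)/\varphi(w)$. Then $s=\varphi(w)X^n$. By (6), the right side of (7) minus its left side is at least $\varphi(w)(A+\eta B)$, where

$$
A=\left(X^n-\frac{\varphi(v)}{\varphi(w)}\right)\big(1-X^{-n-1}\big),\qquad B=\frac{\xi^4-1}{4X}-\omega(\xi-1).
$$

*Bound on $A$.* The ratio $\varphi(v)/\varphi(w)$ lies between $1$ and $X$. Considering $X\ge1$ and $X\le1$ separately,

$$
A\ge(X^n-X)(1-X^{-n-1})=2\cosh nx-2\cosh x\ge(n^2-1)\,x\sinh x .
$$

The last step compares power series using $n^{2j}-1\ge j(n^2-1)$. It is strict for $x\ne0$.

*Bound on $B$.* The ratio $\omega$ lies between $1$ and $u/w=X/\xi$. Since $B$ is affine in $\omega$, it suffices to check these endpoints. The weighted arithmetic–geometric mean inequality gives

$$
\frac{\xi^4}{4X}+\frac34X^{1/3}\ge\xi,\qquad\frac{\xi^4}{4X}+\frac X\xi\ge\frac54X^{3/5}. \tag{8}
$$

Hence $B\ge-P_1(x)$ at $\omega=1$, and $B\ge-P_2(x)$ at $\omega=X/\xi$. By Lemma 6, $B\ge-\frac12x\sinh x$.

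Combining the two bounds,

$$
A+\eta B\ge(n^2-1-\eta/2)\,x\sinh x\ge0,
$$

and $A+\eta B>0$ if $x\neq0$. If $x=0$, both inequalities in (8) are strict unless $\xi=1$. Finally, $X=\xi=1$ means $(s,v)=(\varphi(u),u)$. $\square$

*Proof of Theorem 1.* From (1), $s^*\ge h(v)-cv\dot s$. For any $\rho>0$, we also have $(s^*/s)^2\ge2\rho s^*/s-\rho^2$. Since $2ac=\sqrt{a/b}$, almost everywhere on $\{v>0\}$,

$$
\dot v-\rho\sqrt{\frac ab}\,\frac{v\dot s}s\le a\left[g(v)+\rho^2-\frac{2\rho\,h(v)}s\right]. \tag{9}
$$

Take $\rho=\sqrt{g(u)}<1$, so that $g(v)=\rho^2-(1-\rho^2)\big((v/u)^4-1\big)$. Then (9) is (6) with

$$
k=\rho\sqrt{a/b},\qquad\beta=2a\rho^2,\qquad\varphi=h/\rho,\qquad\eta=2(\rho^{-2}-1).
$$

The hypothesis $a\le b$ gives $k\le\rho<1$, and therefore $\eta\le2(k^{-2}-1)$. So Lemma 7 applies.

Direct differentiation gives $S(u)=\varphi(u)$ and $S'(u)=T/\rho+\eta\varphi(u)/u$. The right side of (7) is thus $s-\ell_u(v)$, and $W=U/\beta$ is the function in (4). We obtain

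$$
\dot W\le s-\ell_u(v)\quad\text{almost everywhere on }\{v>0\}.
$$

Along the trajectory, $W$ is locally absolutely continuous and vanishes on $\{v=0\}$. Hence $\dot W=0$ almost everywhere on that set. Integration proves (3).

Under Assumption A, the last integral in (3) vanishes because $\ell_u(0)<s_0$. Dividing by $H$ and using $W\ge0$ proves part 1.

For part 2, take $u=\bar v$ and integrate over one period. The inequality $\dot W\le s-\ell_u(v)$ is strict almost everywhere on $\{v=0\}$. By Lemma 7, it is also strict at almost every other time when $(s,v)\ne(S(u),u)$. A nonconstant trajectory spends positive time away from that point. $\square$

## Appendix B: Proof for Theorem 2

*Upper bound.* The distances traveled by two vehicles differ by the change in a sum of gaps, which is at most $\Lambda$ in absolute value. Every vehicle therefore has mean speed at least $J_H-\Lambda/H$.

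Suppose that no default-driven vehicle stands closer than $\ell_u(0)$. Summing (3) over these vehicles gives

$$
\Lambda-\bar G_H\ge M\,\ell_u\!\left(J_H-\frac\Lambda H\right)-\frac1H\sum_iW(s_i(0),v_i(0)). \tag{10}
$$

Take $u=u^*$ and use $MS(u^*)=\Lambda-R$ to obtain (5). For an admissible run, letting $H\to\infty$ gives $J\le u^*$.

*Attainment.* Give each default-driven vehicle the gap $S(u^*)$, and divide $R$ among the guided vehicles. Constant speed $u^*$, or zero acceleration, maintains this flow for every $\delta$.

*Reachability.* Suppose there is one guided vehicle, and the initial steady speed is $u_1\in(0,u^*]$. If the guided vehicle drives at constant speed $p\in[u_1,u^*]$, its followers form a cascade with equilibrium $(S(p),p)$.

The dynamics are smooth near this equilibrium. The Jacobian is block triangular, and each diagonal block has characteristic polynomial

$$
z^2+(f_{\dot s}-f_v)z+f_s,\qquad\text{with } f_s>0,\quad f_{\dot s}>0,\quad f_v<0 .
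$$

The equilibrium is therefore locally exponentially stable. By compactness, the neighborhood and decay constants can be chosen uniformly in $p$.

Raise the guided speed from $u_1$ to $u^*$ in finitely many small steps, waiting sufficiently many holds after each. Under acceleration guidance, each step consists of one hold with small acceleration, followed by holds with zero acceleration. The run stays as close as desired to the family of steady flows and converges to the one at $u^*$. On this family, default-driven gaps are at least $S(u_1)>s_0$ and the guided gap is at least $R>0$. The run is thus admissible. $\square$

## Appendix C: Proof for Theorem 3

Write $\kappa=\sqrt{a/b}>1$.

*Part 1.* Inequality (9) holds for all $a$ and $b$. Fix $0<k<1$, take $\rho=k/\kappa$, and use $g\le1$:

$$
\dot v-\frac{kv\dot s}s\le(a+bk^2)\left[1-\frac{\theta_kh(v)}s\right],\qquad\theta_k=\frac{2k\sqrt{ab}}{a+bk^2}\le1 .
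$$

Apply Lemma 7 with $\eta=0$ and $\varphi=\theta_kh$. At rest, $s\ge s_0\ge\varphi(0)$. Integrating as in Appendix A gives $\bar s_H\ge\theta_kh(\bar v_H)-O(1/H)$. The speed never exceeds $\max(v(0),v_0)$, so we may let $H\to\infty$ and then $k\uparrow1$.

*Part 2: a limiting problem.* For $0<\varepsilon<1$, let $y$ be the periodic sawtooth that rises from $\varepsilon$ to $1$ with slope $a-b$ and falls back with slope $-1/\varepsilon$. Put $r=\sqrt{1-\dot y/a}$. Then $r=1/\kappa$ on the rise and $r>1$ on the fall.

The linear equation

$$
c\,y\,\dot z=Ty-rz \tag{11}
$$

has positive damping, so it has a unique periodic solution. Since $y\le1$ and $r\ge1/\kappa$, this solution satisfies $0<z\le\kappa T$.

On the rise, $\theta Ty$ solves (11), because $c(a-b)+1/\kappa=1/\theta$. Solving the homogeneous equation there gives

$$
|z-\theta Ty|\le\kappa T\,(\varepsilon/y)^{2b/(a-b)} .
$$

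The integral of the right side over the rise tends to zero as $\varepsilon\to0$, by dominated convergence. The fall lasts less than $\varepsilon$, while the period tends to $1/(a-b)$. Hence $\bar y\to1/2$ and $\bar z\to\theta T/2$. Fix $\varepsilon$ so that $\bar z<\theta'T\bar y$.

*Part 2: an exact trajectory.* Put $\lambda=\sqrt{v_0}$. For large $v_0$, define

$$
\tilde r=\sqrt{1-(y/\lambda)^4-\dot y/a},
$$

and let $\tilde z$ be the periodic solution of

$$
c\,y\,\dot{\tilde z}=s_0/\lambda+Ty-\tilde r\tilde z .
$$

As $v_0\to\infty$, we have $\tilde r\to r$ and $\tilde z\to z$ uniformly, and $\dot{\tilde z}$ remains bounded. Set

$$
v(t)=\lambda\,y(t/\lambda),\qquad s(t)=\lambda\,\tilde z(t/\lambda).
$$

Then $\dot s=O(1)$. Each of $v$, $v+\dot s$, $s$ and $\tilde rs$ lies between two positive constant multiples of $\lambda$. For large $v_0=\lambda^2$, both speeds therefore lie in $(0,v_0)$, and $s$ and $\tilde rs$ exceed $s_0$.

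The equation for $\tilde z$ says that $h(v)-cv\dot s=\tilde rs$. This exceeds $s_0$, so $s^*=\tilde rs$. Consequently

$$
f=a\big(g(v)-\tilde r^2\big)=\dot v,
$$

and the trajectory is exact. Finally, $\bar s/\bar v\to\bar z/\bar y<\theta'T$. $\square$

## Appendix D: Proof for Theorem 4

Let $(s^\circ,v^\circ)$ be the trajectory of Appendix C with $\theta'=1$. Choose

$$
\sigma\in\big(\overline{s^\circ},\,S(\overline{v^\circ})\big),\qquad\Lambda>\max(\sigma,\max s^\circ),\qquad R=\Lambda-\sigma .
$$

Then $u^*=V(\sigma)<\overline{v^\circ}$. Below, $(s,v)$ is the state of the default-driven vehicle and $p$ is the guided speed.

*Short holds.* First consider the continuous-time feedback

$$
p=v+\dot s^\circ(t)-\big(s-s^\circ(t)\big).
$$

Under it, $s-s^\circ$ decays like $e^{-t}$. Along the orbit, $T-c\dot s^\circ>0$, and hence

$$
f_v=ag'(v^\circ)-\frac{2as^*(T-c\dot s^\circ)}{(s^\circ)^2}<0 .
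$$

The period map thus has a triangular Jacobian with both eigenvalues in $(0,1)$. In a suitable norm, it is a contraction near the orbit.

Now sample this feedback every $\delta$ seconds and hold it. The function $f$ is locally Lipschitz, and $\dot s^\circ$ is piecewise Lipschitz with at most two jumps per period. By Grönwall's inequality, sampling changes the state by $O(\delta)$ over one period. This estimate is uniform near the orbit and in the phase of the sampling times.

By contraction, a run started on the orbit stays within $O(\delta)$ of it forever. For small $\delta$, this run has $s_0<s<\Lambda$ and $0<p<v_0$, and its long-run mean gap is below $\sigma$. It is admissible, and $J\ge\overline{v^\circ}-O(\delta)$. This proves the strict inequality.

*Long holds.* Consider an admissible run with $\delta\ge1$, and one hold with advice $p\in[0,v_0]$. The state lies in $[s_0,\Lambda]\times[0,v_0]$. Since $s\ge s_0$, we have $\dot v=f$ even at rest. All constants below are uniform over such runs and holds. Put

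$$
F(s)=f(s,0,p)=a\left[g(p)-\frac{h(p)^2}{s^2}\right],\qquad E=\tfrac12(v-p)^2+\int_{s_0}^sF .
$$

Because $\dot s=p-v$, we have $s^*\ge h(p)$ when $v\ge p$, and $s^*\le h(p)$ when $v\le p$. Therefore

$$
\dot E=(v-p)\big(f-F(s)\big)\le-\frac a{v_0^4}(v-p)(v^4-p^4)\le-\frac a{v_0^4}|v-p|^5 .
$$

Since $E$ is bounded, the average of $|v-p|$ over the hold is $O(\delta^{-1/5})$. The average of $f=\dot v$ is $O(1/\delta)$, and $|f-F(s)|=O(|v-p|)$. So the average of $F(s)$ is $O(\delta^{-1/5})$.

Let $\hat s$ be the mean gap over the hold. Concavity of $F$ gives $f(\hat s,0,p)\ge-O(\delta^{-1/5})$. As a function of $p$, the left side vanishes at $V(\hat s)$ and has derivative at most $-2as_0T/\Lambda^2$. Hence

$$
p\le V(\hat s)+O(\delta^{-1/5}).
$$

Average over the holds, using that $V$ is increasing and concave. The two vehicles have the same long-run speed, so

$$
J\le V(\Lambda-R)+O(\delta^{-1/5})=u^*+O(\delta^{-1/5}).
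$$

The steady flow gives $J^*(\delta)\ge u^*$, which completes the proof. $\square$

## Appendix E: Proof for Theorem 5

*First two rows.* Apply (10) with $\bar G_H\ge2$ and $\bar G_H\ge0$, respectively. The resulting bounds are $V(138/21)$ and $V(140/21)$. Steady flows attain the first and approach the second, for every hold duration. Solving $S(u)=138/21$ and $S(u)=140/21$ gives the tabulated values.

*An invariant region.* We show that every follower trajectory preserves $q:=s-0.7\,h(v)\ge0$. It suffices to prove that $\dot q\ge0$ almost everywhere on $\{q\le0\}$. On $\{v=0\}$ this holds because $\dot v=0$ and $\dot s\ge0$ almost everywhere.

Suppose $v>0$ and $q\le0$, and put

$$
\mu=\frac{h(v)}{cv}=\sqrt6\left(1+\frac2v\right).
$$

Using $\dot v\le1-(s^*/s)^2$ and $s^*/h(v)\ge(1-\dot s/\mu)_+$, we get

$$
\dot q\ge Q(\dot s),\qquad Q(y)=y-0.7+\frac{(1-y/\mu)_+^2}{0.7}.
$$

*Case 1: $v\ge9/4$.* Here $2\le\mu\le4.7$. Minimizing over all real $y$ gives

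$$
Q(y)\ge\mu-0.7-0.175\mu^2 .
$$

This concave quadratic is positive at $\mu=2$ and at $\mu=4.7$, and hence between them.

*Case 2: $v<9/4$.* Here $\mu\ge4.6$ and $v/\mu\le1/2$, so

$$
Q'(-v)=1-\frac{2(1+v/\mu)}{0.7\mu}>0 .
$$

Since $Q$ is convex and $\dot s\ge-v$, we have $Q(\dot s)\ge Q(-v)$. Moreover,

$$
\frac v\mu\ge\frac{0.4\,v^2}{2+v}\ge0.3v-0.2,
$$

where the second inequality is equivalent to $(v-2)^2\ge0$. It follows that

$$
0.7\,Q(-v)\ge(0.8+0.3v)^2-0.7v-0.49=0.09v^2-0.22v+0.15>0 .
$$

*Last row.* By invariance, every default-driven gap stays at least $0.7s_0=1.4$. Thus (10) applies whenever $\ell_u(0)\le1.4$, and it gives $\ell_u(J)\le20/3$.

- For $v_0=30$, take $u=11.6$. Then $\ell_u(0)<1.4$ and $\ell_u(v)\ge1.393+1.0655\,v$ for $v\ge0$. Hence $J<4.95$.
- For $v_0=10$, take $u=4.64$. Then $\ell_u(0)<1.4$ and $\ell_u(v)\ge1.387+1.166\,v$ for $v\ge0$. Hence $J<4.53$. $\square$
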